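# Bidding Games with Rewards: Hardness Without Traps and the Limits of Growth Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bidding game, two players spend their budgets in auctions for the right to move a token on a graph. Pinkas recently introduced discrete poorman bidding games with rewards (DPBGr), whose vertices replenish the budgets. For reachability objectives he gave an EXP upper bound on the threshold problem and suggested that it is not tight. He also introduced growth strategies, which let one fixed budget beat every opposing budget, and placed their existence in NP.

We study how far these results can be improved when ties go to the safety player. First, the threshold problem is EXP-complete for games in which every vertex has a path to the target, even if all rewards are 0 or 1 and both initial budgets are 0. Second, with the loop conditions of growth strategies imposed at every vertex, a budget $B$ beats every opposing budget if and only if a $B$-growth strategy exists. Using the recent polynomial-time algorithm for $\ell_\infty$-contractions, we show that deciding this is P-complete. Nevertheless, with binary rewards, the threshold problem stays EXP-complete on games that have growth strategies.

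## 1 Introduction

Two players in a bidding game move a token along a directed graph, and each move goes to the higher bidder. Under *poorman* bidding the winning bid is paid to the bank [13]. Under *discrete* bidding all amounts are integers [6]. The two were combined in [3]. Pinkas [14] added *rewards*: entering a vertex pays each player a prescribed number of coins, so a play may visit infinitely many configurations.

As in [14], the reachability player is called *Roxy* and the safety player *Sam*. The *threshold* $th_v(y)$ is the least budget with which Roxy wins from $v$ when Sam has $y$ coins. Throughout, ties go to Sam, as in the treatment of growth strategies in [14].

We call a game *trap-free* if every vertex has a path to the target $t$. With continuous bids and no rewards these games are trivial, since Roxy wins with any positive share of the money. Two examples show how the discrete games behave.

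**Example 1.1 (One coin bounds the threshold).** Let $v_0$ have successors $v_0,v_1$, and let $v_1$ have successors $v_0,t$. Without rewards, Sam bids 0 to stay at $v_0$, and at $v_1$ he matches Roxy's whole budget to return to $v_0$. Each visit to $v_1$ costs her a coin. Hence he beats a budget of $x$ with $x(x-1)/2$ coins, and $th_{v_0}$ is unbounded.

Now give Roxy a reward of 1 at $v_1$. With a single coin she can bid 1 to advance in every round. She is refunded when she wins at $v_0$, and Sam pays on every loop. Thus $th_{v_0}(y)\le1$ for all $y$. This is a *1-growth strategy*.

**Example 1.2 (Unit rewards force exponential budgets).** Take vertices $z_0=t,z_1,\dots,z_\ell$, where $z_i$ has successors $z_{i-1}$ and $z_\ell$ for $i\geq 1$. Both players receive one coin at $z_\ell$, where they start with empty budgets. Bidding 0 is a growth strategy, so Roxy wins (Theorem 5.4).

Let $s$ be the amount she has paid since the last visit to $z_\ell$, and let Sam always bid $s$ to return there. He is then at least as rich as she is on each visit to $z_\ell$. Every round she wins takes $s$ to at least $2s+1$. So she must first save $2^\ell-1$ coins, which takes exponentially many rounds.

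Long plays do not by themselves make a game hard to solve. The published lower bounds beyond P that we know concern other models. These include Rabin and Streett objectives with charging [2], and coalitions of many players, for which Avni and Murra [4] prove PSPACE-hardness.

The closest technique is that of Jančar, Osička and Sawa [11], who encode countdown games [12] in simulation games between one-counter nets. There too each player owns a counter. However, the rules assign each choice to a player and prescribe the counter updates in binary. With unary updates that problem is in PSPACE [10]. In a DPBGr no vertex belongs to a player and no payment is prescribed.

In this work we show that the threshold problem for trap-free games is EXP-complete, already with rewards in $\{0,1\}$ and empty initial budgets (Theorem 4.9). This rules out the improvement suggested in [14, Sections 1 and 7]. The reduction lets the budgets grow exponentially, and then forces exponentially large payments of exactly prescribed sizes.

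We then turn to growth strategies. Pinkas showed that they suffice for a bounded threshold, and we show that they are necessary (Theorem 5.4; Remark 5.2 gives our reading of the definition). With the algorithm of [8], this improves his NP bound to P-completeness (Theorem 5.5). Finally, on games with growth strategies and binary rewards, $\sup_y th_v(y)$ is computable in polynomial time while deciding whether $th_v(0)=0$ is EXP-complete (Theorem 5.6).

We neither use nor confirm the upper bound of [14] for general games, whose proof relies on an informal notion of reasonable play. Section 3 proves the trap-free case, using two ideas from that paper.

## 2 Preliminaries

**Bidding games with rewards.** A DPBGr consists of a finite directed graph $(V,E)$, a target $t$, and rewards $r_r,r_s:V\to\mathbb N$ for Roxy and Sam. Play stops at $t$, which has no rewards. Every other vertex $v$ has a nonempty set $succ(v)$ of successors. We write $n=|V|$ and $R=\max\{1,\max_v r_s(v)\}$. Numbers are in binary unless stated otherwise.

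**Bids and plays.** In a configuration $(v,x,y)$, Roxy has $x$ coins and Sam has $y$. She bids $(u,b)$ and he simultaneously bids $(w,c)$, where $u,w\in succ(v)$, and $b\le x$ and $c\le y$ are natural numbers. The next configuration is
$$
(u,\ x-b+r_r(u),\ y+r_s(u))\ \text{ if } b>c,\qquad (w,\ x+r_r(w),\ y-c+r_s(w))\ \text{ otherwise.}
$$
Roxy wins if the token reaches $t$. Strategies are pure, so a winning strategy still wins when its bids are revealed first. The *threshold problem* asks whether $x\ge th_v(y)$.

**Ranks.** A bid $(u,b)$ of Roxy at $(v,x,y)$ *secures* a set $W$ of configurations if

- **(R)** $b=0$ or $(u,x-b+r_r(u),y+r_s(u))\in W$, and
- **(S)** $b>y$ or $(w,x+r_r(w),y-b+r_s(w))\in W$ for all $w\in succ(v)$.

Let $W_0$ be the set of configurations at $t$. Let $W_{k+1}$ consist of $W_k$ and all configurations where some bid secures $W_k$. Put $W_\infty=\bigcup_kW_k$. The *rank* of a configuration is the least $k$ for which it lies in $W_k$.

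The next claim follows the determinacy arguments of [1, 3] and is proved in Appendix A.

**Claim 2.1.** Each $W_k$ is closed under increasing $x$ and decreasing $y$. A configuration not at $t$ lies in $W_\infty$ if and only if some bid secures $W_\infty$. From $W_\infty$, Roxy has a strategy that lowers the rank in every round. From all other configurations Sam wins.

In particular, $th_v$ is nondecreasing.

## 3 Disadvantaged loops without traps

We first show that in a trap-free game Roxy can make Sam spend arbitrarily faster than she does. The geometrically increasing bids are adapted from the proof in [14] that growth strategies win.

**Claim 3.1.** In a trap-free game, let $\lambda\ge1$ be an integer and put $C_\lambda=(nR+1)(\lambda+1)^n$. Roxy wins from every configuration with $\lambda(x-C_\lambda)\ge y$.

*Proof.* Roxy plays in attempts. In each attempt she follows a shortest path to $t$ and bids $\lambda s+nR+1$, where $s$ is what she has paid in this attempt. These bids sum to at most $C_\lambda\le x$.

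The attempt fails when Sam wins a round. He has then paid at least $\lambda s+nR+1$ and received at most $nR$. His budget has dropped by at least $\lambda s+1$, and hers by at most $s$. So the inequality is preserved and $y$ has decreased. Only finitely many attempts can fail. ∎

A loop from $(v,x,y)$ to $(v,x',y')$ is *Roxy disadvantaged* if $x'\le x$ and $y'\ge y$ [14, Section 4]. By Claim 2.1, a rank-lowering strategy never produces such a loop.

**Claim 3.2 (Budget ceiling).** Suppose $X\ge1$ satisfies $th_u(y_0+nRX)\le X$ for all $u$. Then the winner from $(v,x_0,y_0)$ can be found in time polynomial in the input length and the values $X,y_0,R$.

*Proof.* Stop the game as soon as the token is at $t$, or $x\ge X$, or $y>y_0+nRX$. Declare Roxy the winner if the game stops with $y\le y_0+nRX$. By the hypothesis, if she wins this finite game then she wins the original one.

Conversely, let her follow a rank-lowering strategy. Call a moment a *record* if Sam's budget exceeds all its earlier values, counting the initial moment. Two records with the same vertex and the same $x$ would form a Roxy disadvantaged loop. So at most $nX$ records occur before the game stops. Each round adds at most $R$ to Sam's budget, so it is at most $y_0+nRX$ when the game stops.

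The finite game is solved by backward induction on the set of winning configurations. ∎

**Theorem 3.3.** The threshold problem for trap-free DPBGr is in EXP.

*Proof.* Take $\lambda=2nR$ and $X=2(y_0+C_\lambda)$. Then $\lambda(X-C_\lambda)=\lambda y_0+nRX\ge y_0+nRX$. By Claim 3.1, Claim 3.2 applies. ∎

## 4 Simulation of countdown games via DPBGr

A *countdown game* has finitely many states and transitions $(q,c,q')$, where $c$ is a positive integer. A pair $(q,k)$ with $k\in\mathbb N$ is *winning* if $k=0$, or if some $c\le k$ labels a transition from $q$ and $(q',k-c)$ is winning for every transition $(q,c,q')$. With numbers in binary, deciding whether a given pair $(q_0,N)$ is winning is EXP-complete [12].

Fix an instance. Let $D\ge2$ be the least power of two exceeding all its numbers, and put
$$K=16D^2=2^\kappa,\qquad Y=K+D.$$
We represent the counter value $k$ by both players having $K+k$ coins.

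The game we build is trap-free, so its thresholds are finite. All statements below concern the thresholds in the finished game, and hold whether or not the vertices involved lie on cycles.

**Notation 4.1.** Each operation below takes vertices without rewards and creates a new vertex without rewards.

- $\langle u_1,\dots,u_k\rangle$ has successors $u_1,\dots,u_k$.
- $\mathrm{toll}(u)$ has a self-loop and an edge to $u$.
- $\mathrm{gift}(u)$ leads to $u$ through one auxiliary vertex that gives Roxy a coin.
- $\mathrm{up}(u)$ leads to $u$ through one auxiliary vertex that gives each player a coin.

The *offset* of $u$ is $\varphi_u(y)=th_u(y)-y$. The set *represented* by $u$ is
$$[\![u]\!]=\{y\in[0,Y]:\varphi_u(y)\le0\}.$$

**Observation 4.2.** For all $y$,
$$
th_{\mathrm{toll}(u)}(y)=th_u(y)+1,\quad th_{\mathrm{gift}(u)}(y)=\max\{0,th_u(y)-1\},\quad th_{\mathrm{up}(u)}(y)=\max\{0,th_u(y+1)-1\}.
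$$

*Proof.* At a vertex with one successor, bidding 0 is optimal for both players. This gives the last two formulas. At a toll, Roxy can repeatedly bid 1 for $u$. Sam can resist only finitely often, and she pays at most one coin. Conversely, if Sam always bids 0 to stay, she cannot leave without paying. ∎

Set $th_u(y)=0$ for $y<0$, so that $\varphi_u(y)=-y$ there. The next claim says that Roxy may as well bid all she can spare. A version without rewards appears in the proof of [3, Theorem 12].

**Claim 4.3.** Let $v=\langle u_1,\dots,u_k\rangle$ and $y\ge0$. Put $p=\min_i\varphi_{u_i}(y)$ and $\varphi^+=\max_i\varphi_{u_i}$. For every integer $j$,
$$
\varphi_v(y)\le j\iff j\ge p\ \text{ and }\ \varphi^+\big(y-(j-p)\big)\le 2j-p. \tag{$*$}
$$
The last inequality holds automatically if $j-p>y$. Moreover, $\varphi_v(y)\le\varphi^+(y)$.

*Proof.* Let $x=y+j$. For a bid $b\geq 1$ and the best choice of successor, (R) says $b\le j-p$. Condition (S) says $\max_i th_{u_i}(y-b)\le x$, which for $b=0$ implies $j\geq p$. So Roxy wins if and only if (S) holds for some $0\le b\le j-p$. Since (S) gets easier as $b$ grows, we may take $b=j-p$, which gives $(*)$. Taking $b=0$ gives the last assertion. ∎

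We need vertices whose thresholds are exactly linear on an exponentially long interval. The following construction provides them without traps or large rewards.

**Claim 4.4 (Linear thresholds).** There are vertices $L$ and $H$ with $th_L(y)=y$ and $th_H(y)=2y$ on $[0,Y]$. They lie in trap-free subgames with $O(\log Y)$ vertices, in which Roxy's rewards are 0 or 1 and Sam's are 0.

*Proof.* Let $\rho\in\{1,2\}$, and take the least $\ell$ with $(3/2)^\ell>2Y+1$. Define
$$
z_0=t,\quad z_i=\langle z_{i-1},a\rangle\ \ (1\le i\le\ell),\quad g=\mathrm{toll}^\rho(z_\ell),\quad a=\langle \mathrm{gift}(\mathrm{gift}(a)),\,g\rangle .
$$
We show that $th_a(y)=\rho y+1$ for $y\le Y$. Then $\mathrm{gift}(a)$ is the required vertex. Both strategies below bid 0 at vertices with one successor.

*Roxy wins with $\rho y+1$ coins.* We use induction on $y$. Bidding 0 shows that $th_{z_i}\le th_a$, so $th_g\le th_a+\rho$. At $a$, Roxy bids 1 for the two gifts. If Sam ever wins a round at $a$, he is left with at most $y-1$ coins. By the induction hypothesis, her budget of at least $\rho y+1$ then suffices at either successor. Otherwise she gains a coin on every loop, until she can outbid him along a whole path to $t$.

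*Sam wins if $x\le\rho y$ and $y\le Y$.* He maintains these inequalities at $a$. If $y=0$ then $x=0$, and he moves to $g$ and stays there forever. Otherwise he bids 1 for $g$. If Roxy outbids him and takes the gifts, she returns to $a$ with no gain. In all other cases the token reaches $g$ with budgets satisfying $x\le\rho y+\rho$. At the tolls he bids 0 to stay, so the token can reach $z_\ell$ only with $x\le\rho y$.

Let $s$ be what Roxy has paid since arriving at $z_\ell$. At each $z_i$, Sam bids $\lfloor s/\rho\rfloor\le y$ for $a$. Whichever player returns the token to $a$, the invariant holds again, because $x-s\le\rho(y-\lfloor s/\rho\rfloor)$. Each round Roxy wins increases $s$ by at least $\lfloor s/\rho\rfloor+1\ge(s+1)/2$. Reaching $t$ would therefore require $s+1\ge(3/2)^\ell$, whereas $s\le2Y$. ∎

Write $\mathrm{half}(u)=\langle u,L\rangle$. Define $F_k=\mathrm{half}^k(t)$ for $0\le k\le\kappa$, and $H_k=\mathrm{half}^{k-1}(H)$ for $1\le k\le\kappa$.

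**Claim 4.5 (Halving).** Let $v=\mathrm{half}(u)$. The following hold on $[0,Y]$.

1. $[\![v]\!]=[\![u]\!]$.
2. If $-\alpha\le\varphi_u\le\alpha'$ with $\alpha,\alpha'\in\mathbb N$, then $-\lfloor\alpha/2\rfloor\le\varphi_v\le\lceil\alpha'/2\rceil$.
3. $\varphi_{F_k}(y)=-\lfloor y/2^k\rfloor$ and $\varphi_{H_k}(y)=\lceil y/(2^k-1)\rceil$.

*Proof.* In $(*)$ we have $p=\min\{\varphi_u(y),0\}$ and $\varphi^+=\max\{\varphi_u,0\}$.

(1) If $\varphi_u(y)\le0$, then $\varphi_v(y)\le\varphi^+(y)=0$. Otherwise $p=0$ and $(*)$ fails for $j=0$.

(2) Condition $(*)$ holds for $j=\lceil\alpha'/2\rceil$. Since $\varphi^+\ge0$, it can hold only if $2j\ge p\ge-\alpha$.

(3) If $\varphi_u\le0$ on $[0,Y]$, then $(*)$ gives $\varphi_v(y)=\lceil\varphi_u(y)/2\rceil$. Starting from $\varphi_t(y)=-y$, this yields the first formula. If $\varphi_u(y)=\lceil y/q\rceil$ on $[0,Y]$, then $(*)$ says $j\ge0$ and $y-j\le2jq$. Hence $\varphi_v(y)=\lceil y/(2q+1)\rceil$. Starting from $\varphi_H(y)=y$, this yields the second. ∎

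Write $\hat u=\mathrm{half}^m(u)$. We will choose $m$ so that $|\varphi_u|\le2^{m-1}$ on $[0,Y]$ whenever this operation is used. By Claim 4.5, $\hat u$ is then *normalized*: its offset is 0 on $[\![u]\!]$ and 1 on the rest of $[0,Y]$. Define
$$
u\wedge w=\langle\hat u,\hat w\rangle,\qquad u\vee w=\mathrm{gift}\big(\langle\hat u,\hat w,\mathrm{toll}^2(L)\rangle\big),
$$
$$
\mathit{High}=\mathrm{toll}(F_\kappa),\qquad \mathit{Low}=\mathrm{gift}(H_\kappa).
$$

**Claim 4.6 (Choices and tests).** We have $[\![u\wedge w]\!]=[\![u]\!]\cap[\![w]\!]$ and $[\![u\vee w]\!]=[\![u]\!]\cup[\![w]\!]$. Also $[\![\mathit{High}]\!]=[K,Y]$ and $[\![\mathit{Low}]\!]=[0,K-1]$.

*Proof.* For $u\wedge w$, condition $(*)$ with $j=0$ says that both offsets at $y$ are 0. For the inner vertex of $u\vee w$, we have $p\in\{0,1\}$ and $\varphi^+=2$ on $[0,Y]$. So $(*)$ holds with $j=1$ exactly when $p=0$, and the gift supplies the extra coin. The two tests follow from Claim 4.5(3) and Observation 4.2. ∎

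Near $K$, the offsets of $F_k$ and $H_k$ are large and almost constant. One more auction makes them exactly constant.

**Claim 4.7 (Large constants).** Let $c\le D$ be a power of two and let $2^k=K/(2c)$. The vertices
$$Z_{-c}=\langle F_k,\mathrm{gift}(L)\rangle,\qquad Z_c=\langle H_k,\mathrm{gift}(L)\rangle$$
have offsets $-c$ and $c$, respectively, on $[K-3D,Y]$.

*Proof.* We have $2^k\ge8D$ and $K=2c\cdot2^k=2c(2^k-1)+2c$. Hence on $[K-5D,Y]$,
$$\varphi_{F_k}\in\{-2c,-2c+1\},\qquad\varphi_{H_k}\in\{2c,2c+1\},\qquad\varphi_{\mathrm{gift}(L)}=-1.$$
For $Z_{-c}$ we get $p\in\{-2c,-2c+1\}$ and $\varphi^+=-1$. So $(*)$ holds for $j=-c$ and fails for $j=-c-1$. For $Z_c$ we get $p=-1$ and $\varphi^+\in\{2c,2c+1\}$. So $(*)$ holds for $j=c$ and fails for $j=c-1$. In each case $j-p\le2D$, so $\varphi^+$ is evaluated only in $[K-5D,Y]$. ∎

For a power of two $c<D$, define
$$\mathrm{shift}_c(u)=\big\langle\,\langle\hat u,Z_{-2c}\rangle,\ Z_c\,\big\rangle.$$
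Intuitively, Roxy pays $c$ to avoid $Z_c$, and then Sam pays $c$ to avoid $Z_{-2c}$. For arbitrary $0\le c<D$, compose these operations along the binary expansion of $c$.

**Claim 4.8 (Subtraction).** For $0\le c<D$ and $y\in[K,Y]$, we have $y\in[\![\mathrm{shift}_c(u)]\!]$ if and only if $y-c\in[\![u]\!]$.

*Proof.* It suffices to prove this for powers of two and all $y\in[K-D,Y]$, since the intermediate values in the composition stay in that interval.

Let $v=\langle\hat u,Z_{-2c}\rangle$ and $y\in[K-2D,Y]$. Here $p=-2c$, and $\varphi^+=\varphi_{\hat u}\in\{0,1\}$ on $[K-3D,Y]$. Condition $(*)$ holds for $j=-c+1$ and fails for $j=-c-1$. For $j=-c$ it says $\varphi_{\hat u}(y-c)=0$. Therefore
$$\varphi_v(y)=-c+\varphi_{\hat u}(y-c).$$
Now consider $\langle v,Z_c\rangle$ at $y\in[K-D,Y]$. Here $p=\varphi_v(y)\le 0$, and $\varphi^+=c$ on $[K-2D,Y]$. With $j=0$, condition $(*)$ says $c\le-p$, that is, $\varphi_{\hat u}(y-c)=0$. ∎

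**Theorem 4.9.** The threshold problem for trap-free DPBGr is EXP-complete. Hardness holds even if both initial budgets are 0, all rewards are in $\{0,1\}$, and only one vertex rewards Sam.

*Proof.* Membership is Theorem 3.3. For hardness, define
$$\mathit{Low}_c=\mathit{Low}\vee\mathrm{shift}_c(\mathit{Low}),\qquad \mathit{High}_c=\mathit{High}\wedge\mathrm{shift}_c(\mathit{High}).$$
They represent $[0,K+c-1]$ and $[K+c,Y]$. Introduce a vertex $A_q$ for every state $q$, and an initial vertex $I$. Each has no rewards and a single successor:
$$
A_q\ \to\ \mathit{High}\wedge\Big(\mathit{Low}_1\vee\bigvee_{c}\mathrm{shift}_c\big(\textstyle\bigwedge_{(q,c,q')}A_{q'}\big)\Big),
$$
$$
I\ \to\ \big(\mathit{Low}_N\wedge\mathrm{up}(I)\big)\vee\big(\mathit{High}_N\wedge A_{q_0}\big).
$$
Here $c$ ranges over the labels of transitions from $q$. Every vertex outside the subgames of Claim 4.4 has a path to $L$, so the game is trap-free. Sam's only reward is in $\mathrm{up}(I)$.

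We now choose $m$. Roxy can outbid Sam along a simple path to $t$, on which he collects at most one coin. So $|\varphi_u|\le n(Y+2)$ on $[0,Y]$. The number of vertices satisfies $n\le n_0m$, with $n_0$ polynomial in the size of the instance. Hence some $m=O(\log(n_0Y))$ satisfies $2^{m-1}\ge n(Y+2)$, and the construction takes polynomial time.

By Claims 4.6 and 4.8, the set $[\![A_q]\!]$ contains $K$ and nothing smaller. It contains $y>K$ exactly when, for some label $c$ at $q$, we have $y-c\in[\![A_{q'}]\!]$ for all transitions $(q,c,q')$. By induction on $k\le D$,
$$K+k\in[\![A_q]\!]\iff(q,k)\text{ is winning}.$$

For $y<K+N$, Observation 4.2 and Claim 4.6 give $y\in[\![I]\!]\iff y+1\in[\![I]\!]$. For $y=K+N$ they give $y\in[\![I]\!]\iff y\in[\![A_{q_0}]\!]$. Hence Roxy wins from $(I,0,0)$ if and only if $(q_0,N)$ is winning. ∎

## 5 Growth strategies

We now ask which budgets win however rich Sam is. Write $\beta(u)=\sup_y th_u(y)$. Fix the initial vertex $v$, and discard all vertices other than $t$ that are not reachable from it.

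**Definition 5.1 ($B$-growth strategy, after [14, Section 6]).** A strategy of Roxy is a *$B$-growth strategy from $v$* if there is an integer $\mu\ge1$ such that every consistent play from $(v,B,y)$, for any $y$, has these properties:

1. Every visited vertex has a path to $t$.
2. Between consecutive visits to the same vertex, the budget changes satisfy $\Delta x\ge0$ and $\Delta y<\mu\,\Delta x$.

**Remark 5.2.** Property 2 combines the three loop conditions of [14]. We impose them at every vertex and with one constant, as the example and the proofs there do. The printed definition bounds $|\Delta y|$ when $\Delta x>0$. We bound only $\Delta y$, since Sam can lose any amount by overbidding.

**Notation 5.3.** A bid $(w,b)$ at $u$ has the following *outcome edges*, each labelled with an effect $(\Delta x,\Delta y)$:

- *Roxy's edge*, to $w$, with effect $(r_r(w)-b,\ r_s(w))$;
- *Sam's edges*, one to each $w'\in succ(u)$, with effect $(r_r(w'),\ r_s(w')-b)$.

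If $b=0$, Roxy's edge duplicates one of Sam's.

A *positional strategy* $\pi$ fixes a bid $(w_u,b_u)$ at every $u\ne t$. We set $b_t=0$. The strategy is *sound* if every simple cycle of its outcome edges has $\Delta x>0$, or has $\Delta x=0$ and $\Delta y<0$.

For a sound $\pi$, the *deficit* $d_\pi(u)$ is the maximum of $b_{u'}-\Delta x$ over all paths of outcome edges from $u$ to any vertex $u'$. It is attained on a simple path. Finally, put $Q=nR+1$.

**Theorem 5.4 (A bounded threshold implies a growth strategy).** For $B\in\mathbb N$ the following are equivalent.

1. $th_v(y)\le B$ for all $y$.
2. The game is trap-free and has a sound positional strategy $\pi$ with $d_\pi(v)\le B$.
3. Roxy has a $B$-growth strategy from $v$.

If they hold, then $\pi$ can be chosen with all bids at most $Q$ and with $d_\pi(u)=\beta(u)\le nQ$ for all $u$.

*Proof.* **(2)⇒(3).** By the definition of the deficit, Roxy can afford every bid of $\pi$. A simple cycle has $\Delta y\le nR$, so soundness gives $\Delta x\ge0$ and $\Delta y<Q\,\Delta x$. Every loop decomposes into simple cycles, and overbidding by Sam only lowers $\Delta y$. So $\mu=Q$ works.

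**(3)⇒(1).** This implication is due to [14]. A sufficiently rich Sam can force any finite path, so the game is trap-free. A consistent play that avoids $t$ visits some vertex infinitely often, and the integer $\mu x-y$ strictly increases along these visits. Once it reaches $\mu C_\mu$, Roxy switches to the strategy of Claim 3.1.

**(1)⇒(2).** If $\beta(u)$ is finite and $w\in succ(u)$, then
$$\beta(w)\le\beta(u)+r_r(w).\tag{1}$$
Otherwise a sufficiently rich Sam would beat the budget $\beta(u)$ by bidding $(w,\beta(u))$. So $\beta$ is finite everywhere, and the game is trap-free. Choose $y^*$ such that $th_u(y)=\beta(u)$ for all $u$ and all $y\ge y^*$.

Call a bid $(w,b)$ at $u$ *safe* if $b\le\beta(u)$ and each of its outcome edges $u\to w'$ satisfies
$$\beta(u)+\Delta x\ge\beta(w').\tag{2}$$
By (1), Sam's edges always satisfy (2). In particular, bidding 0 is safe. Call an edge *tight* if $w'\ne t$ and (2) is an equality.

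Consider the finite turn-based game in which Roxy chooses a safe bid and Sam chooses one of its outcome edges. A tight edge has weight $\Delta y$. All other edges are redirected to a sink with a self-loop of weight $-1$. By positional determinacy of mean-payoff games [7], one of the following holds:

- (a) Roxy has a positional strategy under which every cycle has negative weight.
- (b) Sam has a positional strategy under which every cycle reachable from some vertex $u\neq t$ has nonnegative weight.

Suppose (b) holds. From $u$, Sam's strategy uses only tight edges and keeps the accumulated weight at least $-c$, for some constant $c$. Start the bidding game at $(u,\beta(u),y)$ with $y=y^*+c+\max\beta$, and fix any strategy of Roxy.

While she bids safely, Sam realizes the edge his strategy selects, by matching her bid or by bidding 0. The token avoids $t$, her budget equals $\beta$ of the current vertex, and his budget stays at least $y^*+\max\beta$. If she makes an unsafe bid $(w,b)$, then $b\ge1$ and he lets her win it. She enters $w$ with fewer than $\beta(w)$ coins against at least $y^*$, and loses. So no strategy wins from $(u,\beta(u),y)$, contradicting the definition of $\beta$.

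Hence (a) holds, for some strategy $\pi$. Summing (2) around a cycle gives $\Delta x\ge0$. If $\Delta x=0$, all edges of the cycle are tight, and so $\Delta y<0$. Thus $\pi$ is sound. Summing (2) along a path from $u$ to $u'$ gives
$$b_{u'}-\Delta x\le b_{u'}+\beta(u)-\beta(u')\le\beta(u).$$
So $d_\pi\le\beta$.

**Bounding the bids.** Replace each $b_u$ by $\min\{b_u,Q\}$. No $\Delta x$ decreases. A simple cycle that uses Roxy's edge at a modified vertex now has $\Delta x>0$. One that uses an edge of Sam there has $\Delta y\le nR-Q<0$. So $\pi$ stays sound and its deficits do not increase. They are now at most $nQ$. Finally, (2)⇒(1) applied from each vertex gives $\beta\le d_\pi$. ∎

For the algorithm we use the following recent result, due to OpenAI and presented by Fearnley [8, Theorem 4.1].

> Let $g:[0,1]^d\to[0,1]^d$ be a $(1-\gamma)$-contraction in the $\ell_\infty$ norm. A point $z$ with $\|g(z)-z\|_\infty\le\varepsilon$ can be found with running time and number of evaluations of $g$ polynomial in $d$ and the bit lengths of $\gamma$ and $\varepsilon$.

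**Theorem 5.5.** The value $\beta(v)$ can be computed in polynomial time, together with a positional $\beta(v)$-growth strategy when it is finite. Deciding whether Roxy has a $B$-growth strategy from $v$ is P-complete.

*Proof sketch.* We combine the two effects of an edge into one cost, so that soundness means that no cycle has positive cost. This gives an energy game with exponentially many bids. Its one-step operator is monotone, nonexpansive and computable in polynomial time, and an approximate fixed point of its discounted version identifies an optimal strategy. Hardness is by reduction from monotone circuits. The full proof is in Appendix A. ∎

Thus the limit of $th_v(y)$ is easy to compute. Its individual values remain hard even when the limit is finite.

**Theorem 5.6.** The threshold problem is EXP-complete for games in which Roxy has a growth strategy from every vertex. Hardness holds even if both initial budgets are 0 and only one reward, written in binary, exceeds 1.

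*Proof.* These games are trap-free, so Theorem 3.3 gives membership. For hardness, we repeat the reduction of Section 4 with different vertices $L$ and $H$.

Let $f$ have a self-loop, an edge to $t$, and a reward of $2Y$ for Sam. Let $f'$ have no rewards and the single successor $f$. From $f'$, Sam beats any budget $x\le2Y$ by bidding 0 once and then $2Y$ to stay at $f$ forever. With $2Y+1$ coins Roxy wins by bidding them all at $f$, since each round Sam wins lowers his budget. So $th_{f'}\equiv2Y+1$.

Put $L=\mathrm{gift}(\langle t,f'\rangle)$ and $H=\mathrm{gift}(\langle L,f'\rangle)$. Claim 4.3 gives
$$th_L(y)=\min\{y,2Y\},\qquad th_H(y)=\min\{2y,2Y\}.$$
These are the required values on $[0,Y]$. Every vertex that we normalize has a simple path to $t$ avoiding $f$, so $m$ can be chosen as before. The reduction is therefore correct.

It remains to show that all thresholds are bounded. Call a vertex *upper* if it can reach $I$ or some $A_q$, and *lower* otherwise. The only cycles among lower vertices are the self-loops at $f$ and at tolls. By Observation 4.2 and the last assertion of Claim 4.3, their thresholds have a common bound $B_0$.

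From an upper vertex, give Roxy $B_0+2$ coins. She bids $(L,2)$ wherever there is an edge to $L$, and 0 elsewhere. While the token stays on upper vertices she pays nothing. Every cycle of upper vertices contains a vertex $\mathrm{half}(u)$, where Sam must pay at least 2 to keep the token on upper vertices. He collects at most 1 on a simple cycle. So the token eventually enters a lower vertex, with Roxy holding at least $B_0$ coins.

Thus $\beta$ is finite everywhere, and Theorem 5.4 supplies the growth strategies. ∎

The restrictions of Theorems 4.9 and 5.6 cannot be imposed together.

**Corollary 5.7.** If Roxy has a growth strategy from $v$, and Sam's rewards and initial budget are given in unary, then the threshold problem at $v$ is solvable in polynomial time.

*Proof.* By Theorem 5.4, Claim 3.2 applies with $X=nQ$. ∎

## 6 Discussion

The threshold problem for DPBGr is EXP-hard, so it has no polynomial-time algorithm. In the hard instances every threshold ratio of the underlying continuous game is 0. A closer approximation by continuous games, as proposed in [14], therefore cannot lower the complexity.

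On the other hand, both tools of [14] are as strong as possible on trap-free games. Eliminating disadvantaged loops gives the optimal complexity class, and growth strategies account for every bounded threshold, with the exact bound.

All our results assume that ties go to Sam. This is one of the mechanisms allowed in [14], which suffices for a lower bound on the general problem. Our gadgets rely on differences of a single coin, and we leave other tie-breaking mechanisms open.

## References

1. M. Aghajohari, G. Avni, T. A. Henzinger. Determinacy in discrete-bidding infinite-duration games. *Log. Methods Comput. Sci.* 17(1), 2021.
2. G. Avni, E. K. Goharshady, T. A. Henzinger, K. Mallik. Bidding games with charging. *CONCUR*, 2024. arXiv:2407.06288.
3. G. Avni, T. Meggendorfer, S. Sadhukhan, J. Tkadlec, Đ. Žikelić. Reachability poorman discrete-bidding games. *ECAI*, 2023. arXiv:2307.15218.
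4. G. Avni, F. Murra. Multi-player discrete-bidding games; determinacy, equilibria, and complexity. arXiv:2607.27456, 2026.
5. L. Brim, J. Chaloupka, L. Doyen, R. Gentilini, J.-F. Raskin. Faster algorithms for mean-payoff games. *Formal Methods Syst. Des.* 38(2), 2011.
6. M. Develin, S. Payne. Discrete bidding games. *Electron. J. Combin.* 17(1), 2010.
7. A. Ehrenfeucht, J. Mycielski. Positional strategies for mean payoff games. *Int. J. Game Theory* 8, 1979.
8. J. Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.
9. L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9(2), 1977.
10. P. Hofman, S. Lasota, R. Mayr, P. Totzke. Simulation problems over one-counter nets. *Log. Methods Comput. Sci.* 12(1), 2016.
11. P. Jančar, P. Osička, Z. Sawa. Countdown games, and simulation on (succinct) one-counter nets. arXiv:2008.11753, 2020.
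12. M. Jurdziński, J. Sproston, F. Laroussinie. Model checking probabilistic timed automata with one or two clocks. *Log. Methods Comput. Sci.* 4(3), 2008.
13. A. J. Lazarus, D. E. Loeb, J. G. Propp, W. R. Stromquist, D. H. Ullman. Combinatorial games under auction play. *Games Econ. Behav.* 27(2), 1999.
14. M. Pinkas. Bidding games with rewards: Taming infinite configuration space. arXiv preprint, August 2026.
15. U. Zwick, M. Paterson. The complexity of mean payoff games on graphs. *Theor. Comput. Sci.* 158, 1996.

## A Omitted Proofs

**Proof of Claim 2.1.** Suppose $W_k$ is closed under increasing $x$ and decreasing $y$. A bid that secures $W_k$ still secures it after such a change, so $W_{k+1}$ is closed too. As there are finitely many successors, a bid secures $W_\infty$ if and only if it secures some $W_k$. This proves the first two assertions.

If Roxy's bid $(u,b)$ secures $W_k$, the next configuration lies in $W_k$. This follows from (R) if she wins the round. If Sam wins it, he pays at least $b$, and it follows from (S) and closure.

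Outside $W_\infty$, let $b^*\le x$ be the largest amount for which (R) holds with $W=W_\infty$ and some successor. It exists because $b=0$ qualifies. Then (S) fails for $b^*$, so $b^*\le y$ and some successor $w$ witnesses the failure. Sam bids $(w,b^*)$. If he wins the round, the play stays outside $W_\infty$ by the choice of $w$. If Roxy outbids him, it stays outside by the maximality of $b^*$. ∎

**Proof of Theorem 5.5.** The upper bound uses the standard operator of energy games [5] and the idea of discounting from [15]. If the game is not trap-free, then $\beta(v)=\infty$ by Theorem 5.4. So assume it is trap-free, and consider only bids $b\le Q$.

*Costs.* Put $\Gamma=n(nQ+1)$ and $M=2\Gamma+3$. Give each outcome edge $e$ the cost
$$\mathrm{cost}(e)=-M\Delta x+n\Delta y+1.$$
On a path with at most $n$ edges, the total cost differs from $-M\Delta x$ by at most $\Gamma$. Hence a simple cycle has cost at most 0 exactly when $\Delta x>0$, or $\Delta x=0$ and $\Delta y<0$. So soundness and deficits of a given positional strategy can be computed by the Bellman–Ford algorithm.

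*The operator.* For $z\in\mathbb R_{\ge0}^V$, set $\Phi(z)_t=0$ and, for $u\neq t$,
$$
\Phi(z)_u=\min_{(w,b)}\ \max\Big\{Mb,\ \max_{e:u\to w'}\big(\mathrm{cost}(e)+z_{w'}\big)\Big\},
$$
where $e$ ranges over the outcome edges of $(w,b)$. The map $\Phi$ is nonnegative, monotone and nonexpansive in $\ell_\infty$. For fixed $w$, the expression is a maximum of affine functions of $b$, so binary search finds its minimum over $\{0,\dots,Q\}$. Thus $\Phi(z)$, and a strategy $\pi_z$ of minimizing bids, are computable in polynomial time for rational $z$.

*The algorithm.* Put $\Lambda=MnQ+\Gamma$ and $\gamma=1/(4n\Lambda)$. The map
$$g(z)=(1-\gamma)\min\{\Phi(z),\Lambda\},$$
with the minimum taken coordinatewise, is a monotone $(1-\gamma)$-contraction of $[0,\Lambda]^V$. Let $z^\circ$ be its fixed point. After rescaling, the algorithm of [8] finds $z$ with $\|g(z)-z\|_\infty\le\gamma/(4n)$. Then $\|z-z^\circ\|_\infty\le1/(4n)$. If $\pi_z$ is sound, output it together with $d_{\pi_z}(v)$. Otherwise output $\infty$.

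*Correctness.* If $\beta(v)=\infty$, no sound strategy exists and the output is correct. Otherwise take $\pi$ from Theorem 5.4. Let $z^*_u$ be the maximum of $\mathrm{cost}+Mb_{u'}$ over paths of outcome edges of $\pi$ from $u$ to any $u'$. It is attained on a simple path. Hence
$$0\le z^*\le M\beta+\Gamma\le\Lambda\qquad\text{and}\qquad\Phi(z^*)\le z^*.$$
Iterating $g$ from $z^*$ shows that $z^\circ\le z^*$. So $\Phi(z^\circ)\le\Lambda$, and therefore $\Phi(z^\circ)\le z^\circ+\gamma\Lambda$. By nonexpansiveness, $\Phi(z)\le z+\delta$ with $\delta=3/(4n)$.

Consequently every outcome edge $e:u\to w'$ of $\pi_z$ satisfies $\mathrm{cost}(e)+z_{w'}\le z_u+\delta$, and every bid of $\pi_z$ satisfies $Mb_u\le z_u+\delta$. A simple cycle thus has cost at most $n\delta<1$. Costs are integers, so $\pi_z$ is sound. Summing along a simple path that attains the deficit gives
$$M\,d_{\pi_z}(v)\le z_v+\Gamma+1\le M\beta(v)+2\Gamma+2<M(\beta(v)+1).$$
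So $d_{\pi_z}(v)\le\beta(v)$, and equality holds by Theorem 5.4.

If Sam's rewards are unary, [8] is not needed. Then $\Lambda$ is polynomial, and we may iterate $\Phi$ from 0 until it stabilizes or a coordinate exceeds $\Lambda$. If $\beta(v)$ is finite, the iteration stabilizes at some $z\le z^*$, and the same argument applies.

*Hardness.* We reduce from the monotone circuit value problem, which is P-complete [9]. Each gate gets a vertex whose threshold is constantly 0 if the gate is true and constantly 1 if it is false.

- A true input is $t$, and a false input is $\mathrm{toll}(t)$.
- The conjunction of $u$ and $w$ is $\langle u,w\rangle$. Bidding 0 shows that $\max\{th_u,th_w\}$ coins suffice. If Roxy has no coins, Sam chooses the successor for free.
- The disjunction is $\mathrm{gift}(o)$, where $o$ has successors $o,u,w$. Let $k=\min\{th_u,th_w\}$. With $k+1$ coins, Roxy wins from $o$ by repeatedly bidding 1 for the better of $u$ and $w$, since this budget also suffices if Sam pays to choose the other. With at most $k$ coins she loses when Sam bids 0 to stay. So $\mathrm{gift}(o)$ has threshold $k$.

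By Theorem 5.4, the circuit is true if and only if Roxy has a 0-growth strategy from the vertex of its output gate. ∎
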